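# Undecidable Quasiconvexity and Incomputable Approximation Errors in Vector-Valued Variational Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solution estimates based on epi-convergence have two premises: the problem is given by a lower semicontinuous function, and its Attouch-Wets distance to a simpler problem can be bounded. We show that no algorithm can secure either premise for variational problems over maps from the unit square to $\mathbb R^m$ when $m$ is moderately large. It is undecidable whether a continuous semialgebraic integrand of quadratic growth on $\mathbb R^{12\times2}$ is quasiconvex, and thus whether its integral is weakly lower semicontinuous. Every effectively closed subset of $[0,1]^n$ is an affine section of the quasiconvex hull of finitely many integer matrices of size $(40+2n)\times2$. As a consequence, we obtain a single relaxed problem, specified by finitely many integer matrices of size $42\times 2$, whose optimal value is not computable. Its near-feasible approximations converge in the Attouch-Wets distance, but at no computable rate.

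**Keywords:** quasiconvexity, quasiconvex hull, lower semicontinuity, Attouch-Wets distance, near-feasibility, tilings, undecidability.

## 1 Introduction

An approximation of a minimization problem is useful to the extent that its error can be estimated. Building on Attouch and Wets [2], Royset [22] gives a general recipe. One represents the problem by an extended real-valued lower semicontinuous (lsc) function on a metric space and bounds its Attouch-Wets (aw) distance to a simpler function. Estimates of optimal values and near-optimal solutions then follow without convexity. On compact spaces there are always approximations with finitely many parameters, the epi-splines, at arbitrarily small distance.

To apply the recipe, one must check lower semicontinuity and produce an approximation with known error. We prove that neither task can be carried out by an algorithm for the basic vector-valued problems of the calculus of variations.

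For $\int W(\nabla u)$, lower semicontinuity is governed by Morrey's quasiconvexity of $W$ [19, 1]. Finding usable ways to verify this condition is a long-standing problem [4]. Convexity, polyconvexity, and rank-one convexity of a semialgebraic integrand are all decidable by Tarski's theorem [26]. We show that quasiconvexity is not, even for rank-one convex integrands of quadratic growth on $\mathbb R^{12\times2}$ (Theorem 5.2). The closest earlier results known to us exclude particular tests: rank-one convexity is insufficient by Šverák's example [25], and Kristensen [16] rules out local characterizations. Our theorem excludes every algorithmic test. It says nothing about small dimensions such as $2\times2$, or about polynomial integrands.

For a constraint $\nabla u\in K$, limits of near-feasible maps are described by the quasiconvex hull $K^{qc}$, a central object in the theory of microstructure [5, 20]. For finite $K$, there is an algorithm for the related separately convex hull [17], and there is a finite criterion for compactness of near-feasible gradients in $\mathbb R^{2\times2}$ [12]. In higher dimensions we find that hulls of finite sets are universal: they have every effectively closed subset of a cube as a section (Theorem 6.2). Membership in the hull is undecidable in $\mathbb R^{40\times2}$ (Theorem 6.3).

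Convergent discretizations of nonconvex integrals are available [11, 13], and Tartar's four matrices are known to produce slower than algebraic rates under singular perturbation [23]. Theorem 6.4 gives one relaxed constrained problem for which no algorithmic approximation scheme has a computable rate in the aw-distance.

The proofs use gradient constraints that force a periodic pattern to form at some unknown scale. The pattern then serves as a board for a tiling. It consists of three plane waves, as in [25] and in the piecewise constant variants of James and Milton; see [20, 18]. Encoding tilings in ground states is familiar from lattice models, for example [8], where the lattice is given. Our modification of a function on one part of a sublevel set is related to the theory of incompatible sets [6, 12]. The new ingredients are the rigidity of the patterns among all near-feasible maps and the passage from this rigidity to exact quasiconvexity.

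Section 2 collects background. Sections 3 and 4 construct the patterns and encode tilings. Section 5 treats integrands, and Section 6 treats constraints and solution estimates. Two rigidity proofs are deferred to an appendix.

## 2 Background

Let $\Omega=(0,1)^2$ and $Q_\rho=(-\rho/2,\rho/2)^2$. Squares are parallel to the axes, $\langle F\rangle_S$ is the average of $F$ over $S$, and $|\cdot|$ is the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change from line to line.

A continuous $W:\mathbb R^{m\times2}\to\mathbb R$ is *quasiconvex* if
$$\int_\Omega W(\xi+\nabla\varphi)\ge W(\xi)\quad\text{for all }\xi\text{ and all }\mathbb Z^2\text{-periodic Lipschitz }\varphi .$$
In that case $\int_\Omega W(\nabla u)$ is lsc along uniformly convergent sequences with a common Lipschitz modulus. If $0\le W\le\text{const}\,(1+|\cdot|^2)$, quasiconvexity is equivalent to sequential weak lower semicontinuity on $H^1$; see [19, 1, 9].

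For a nonempty compact $K\subset\mathbb R^{m\times 2}$, the hull $K^{qc}$ consists of the $\xi$ with $W(\xi)\le\max_KW$ for every quasiconvex $W$. Equivalently [20], $\int_\Omega\operatorname{dist}^2(\nabla u,K)$ has infimum zero under the boundary condition $u=\xi x$.

Let $M(\xi)$ be the vector of all entries and all $2\times2$ minors of $\xi$. We recall from [9] that $\int_\Omega M(\xi+\nabla\varphi)=M(\xi)$ for periodic $\varphi$, and that weak convergence in $H^1_{\rm loc}$ implies convergence of $M(\nabla u)$ in distributions. Convex functions of $M$ are called *polyconvex*, and they are quasiconvex. With $K$ we associate the polyconvex function
$$G(\xi):=\operatorname{dist}\big(M(\xi),\operatorname{conv}M(K)\big)+\operatorname{dist}^2(\xi,\operatorname{conv}K).$$

By Carathéodory's theorem and measurable selection, every Lipschitz map $u$ has a *representation*. This is a family of $K$-valued random matrices $\Xi_x$, with law measurable in $x$, such that
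$$|\mathbb E M(\Xi_x)-M(\nabla u(x))|\le G(\nabla u(x))\quad\text{a.e.}\tag{1}$$
Suppose that a group of rows has norm at most $b$ on $K$, where $b\ge1$. In these rows $|\nabla u-\mathbb E\Xi|\le\min\{G,2b+\sqrt G\}$, and therefore
$$|\nabla u-\mathbb E\Xi|^2\le 9b^2G(\nabla u).\tag{2}$$

Semialgebraic sets and functions are specified by formulas with integer coefficients. A set is *enumerable* if an algorithm lists its elements. A set $Z\subset[0,1]^n$ is *effectively closed* if its complement in $\mathbb R^n$ is an enumerable union of rational open boxes. A real number is *computable* if an algorithm approximates it to any requested accuracy.

A *tile system* consists of tiles $\mathcal T=\{1,\dots,T\}$ and relations $\mathcal E_1,\mathcal E_2\subset\mathcal T^2$. An array $(c_k)$ of tiles, indexed by a subset of $\mathbb Z^2$, is *admissible* if $(c_k,c_{k+e_j})\in\mathcal E_j$ whenever both are defined. A *tiling* is an admissible array on $\mathbb Z^2$. Wang tiles, which are unit squares whose edge colors must match, are a special case. Any finite list of forbidden patterns can be recoded as a tile system by taking blocks as tiles.

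**2.1 Proposition** (known facts about tilings)

*(i) [7] No algorithm decides whether a tile system has a tiling.*

*(ii) [27] No algorithm decides whether a finite set of Wang tiles, with one color called white, tiles some rectangle with all boundary edges white.*

*(iii) [3, 10], improving [14]. Let $Y$ be the set of two-sided sequences over a finite alphabet that avoid an enumerable list of words. There are a tile system and a map $b$ from tiles to letters such that the arrays $(b(c_k))_k$ obtained from tilings are exactly the arrays $(y_{k_1})_k$, $y\in Y$.*

The polyomino form of (ii) implies the form above: cut the polyominoes into cells, give each interior edge its own color, and make the other edges white.

For a metric space $X$, let $\text{lsc-fcns}(X)$ be the set of extended real-valued lsc functions that are not identically $\infty$. Let $\iota_S$ equal $0$ on $S$ and $\infty$ elsewhere. Equip $X\times\mathbb R$ with the maximum metric and fix $\tilde x\in X$. The aw-distance is
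$$d\!l(f,f')=\int_0^\infty\sup_{p}\big|\operatorname{dist}(p,\operatorname{epi}f)-\operatorname{dist}(p,\operatorname{epi}f')\big|\,e^{-\rho}d\rho,$$
where $p$ ranges over the ball of radius $\rho$ about $(\tilde x,0)$. The next estimate combines Propositions 3.1, 3.2 and Theorem 4.1 of [22].

**2.2 Proposition** (optimal values) *If $X$ is compact, $\rho>\max\{1,\operatorname{diam}X\}$, and $f,f'\in\text{lsc-fcns}(X)$ have infima in $[0,1]$, then $|\inf f-\inf f'|\le e^\rho\, d\!l(f,f')$.*

## 3 Rigid Periodic Patterns

Let $\ell_1=(1,0)$, $\ell_2=(0,1)$, $\ell_3=(-1,-1)$, and $\chi(t)=\exp(i\pi t/6)$. We use two $12\mathbb Z^2$-periodic gradient fields, which we call *clocks*. Each comes with a convex function $g$ that measures order.

*The discrete clock.* The lines $\ell_i\cdot y\in\mathbb Z$ triangulate the plane. The *state* of a point $y$ off these lines is
$$\alpha=\big(\lfloor y_1\rfloor,\lfloor y_2\rfloor,\lfloor2-y_1-y_2\rfloor\big)\bmod 12 .$$
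It belongs to $\Sigma:=\{\alpha\in\mathbb Z_{12}^3:\alpha_1+\alpha_2+\alpha_3\in\{0,1\}\}$. The matrix $\Gamma_{\rm d}(y)\in\mathbb Z^{36\times2}$ has rows indexed by $(i,a)\in\{1,2,3\}\times\mathbb Z_{12}$. Row $(i,a)$ is $\ell_i$ if $\alpha_i=a$, and is zero otherwise. For a matrix whose leading rows are indexed in this way, set
$$g(\xi)=\max_a\{\xi_{(1,a),1}+\xi_{(1,a+1),1}\}.$$

*The continuous clock.* The matrix $\Gamma_{\rm c}(y)\in\mathbb C^{3\times2}\cong\mathbb R^{6\times2}$ has rows $a_j\ell_j$, where $a_j=\chi(\ell_j\cdot y)$. Thus $|a_j|=1$ and $a_1a_2a_3=1$. Here $g(\xi)$ is the modulus of the first complex entry of $\xi$.

A compact set $K$ is *driven* by a clock $\Gamma$ if the leading rows of each of its matrices form a value of $\Gamma$. Then $g=1$ on $K$. In contrast, the mean $\bar\Gamma$ of the clock over a period has $g=1/6$ in the discrete case and $g=0$ in the continuous case.

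For a probability vector $\mu$ on $\mathbb Z_{12}$, let $\hat g(\mu)=\max_a\{\mu(a)+\mu(a+1)\}$.

**3.1 Lemma** (two phases) *There is $g_0\in[1/2,1)$ with the following property. If a $\Sigma$-valued random vector has pairwise independent coordinates with laws $\mu_1,\mu_2,\mu_3$, then either $\hat g(\mu_i)=1$ for all $i$, or $\hat g(\mu_i)\le g_0$ for all $i$.*

**Proof.** Call the first alternative *ordered*. Suppose first that each $\alpha_i$ is confined to four consecutive residues. Lift these to consecutive integers. The sum then ranges within ten consecutive integers, so it meets only one of the pairs $\{12k,12k+1\}$. We may take $k=0$. Conditioning on $\alpha_1=a$ gives
$$a+\mathbb E\alpha_2+\mathbb E\alpha_3\in[0,1]\quad\text{for every }a\in\operatorname{supp}\mu_1.\tag{3}$$
Hence $\hat g(\mu_1)=1$, and by symmetry the triple is ordered.

This argument applies if $\hat g(\mu_i)=1$ for one $i$, say $i=1$. Indeed, by independence, $\operatorname{supp}\mu_2+\operatorname{supp}\mu_3$ lies in $\{0,1\}-\operatorname{supp}\mu_1$, which is contained in three consecutive residues.

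It also applies if each $\mu_i$ gives mass greater than $1/2$ to an adjacent pair $J_i$. Given $\alpha_1=a$, the events $\alpha_2\in J_2$ and $\alpha_3\in J_3$ each have probability above $1/2$, so they intersect. Thus $a\in\{0,1\}-J_2-J_3$, a set of four consecutive residues. The other coordinates are treated alike.

The triples of laws in the lemma form a compact set. Those that are not ordered form the compact subset where $\min_i\hat g(\mu_i)\le1/2$, and on this subset $\max_i\hat g(\mu_i)<1$. □

Set $\gamma=(1+g_0)/2$ for the discrete clock and $\gamma=1/2$ for the continuous clock.

**3.2 Lemma** (gap) *If $K$ is driven by a clock, there is $\varepsilon_0\in(0,1]$ such that $g\ne\gamma$ on $\{G\le\varepsilon_0\}$. For the continuous clock, $\varepsilon_0$ is an absolute constant.*

**Proof.** Consider the discrete clock. If $G(\xi)=0$, then $M(\xi)=\mathbb EM(\Xi)$ for a random $\Xi\in K$. The minors of rows $(i,a)$ and $(j,a')$, $i\ne j$, show that the state of $\Xi$ has pairwise independent coordinates. Lemma 3.1 gives $g(\xi)=\hat g(\mu_1)\ne\gamma$. Since $G$ is continuous and coercive, the claim follows.

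For the continuous clock we use an elementary observation. Suppose that $z_1,z_2,z_3\in\mathbb C$ are bounded by $C$ and that $|z_iz_j-\bar z_k|\le\eta\le1$ for all permutations $(i,j,k)$. Then $|z_k|^2=z_1z_2z_3+O(\eta)$ and $|z_2|^2|z_3|^2=|z_1|^2+O(\eta)$. Hence
$$|z_k|^2=|z_1|^2+O(\eta),\qquad |z_1|^2(1-|z_1|^2)=O(\eta).\tag{4}$$
If $G(\xi)$ is small, (1) shows that this applies to $z_j=\mathbb Ea_j$ with $\eta=CG(\xi)$. Also $g(\xi)=|z_1|+O(G(\xi))$, which proves the claim. □

**3.3 Definition** (transitional maps) *For $\varepsilon\ge0$, a Lipschitz map $u$ on $\mathbb R^2$ is $\varepsilon$-transitional if*
$$g(\langle\nabla u\rangle_{Q_1})=\gamma\quad\text{and}\quad\langle G(\nabla u)\rangle_{Q_\rho}\le2\varepsilon\ \text{ for all }\rho>0.$$

Such maps arise when a near-feasible map is magnified at the scale where order sets in. The next two results say that they display the clock. In both, $\Xi$ is any representation of $u$.

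**3.4 Proposition** (rigidity of the discrete clock) *Let $K$ be driven by $\Gamma_{\rm d}$ and let $u$ be $0$-transitional. There are $\lambda\in\mathbb R$, with $|\lambda|\ge1$, and $\theta\in\mathbb R^2$ such that, for a.e. $x$, the leading rows of $\Xi_x$ equal $\Gamma_{\rm d}(\lambda x+\theta)$ almost surely.*

**Proof.** See appendix. □

**3.5 Proposition** (stability of the continuous clock) *There are absolute constants $C,c$ such that the following holds. Let $K$ be driven by $\Gamma_{\rm c}$ and let $u$ be $\varepsilon$-transitional, $0<\varepsilon\le c$. There are $\lambda\in\mathbb R$, with $1\le|\lambda|\le C$, and $\theta\in[0,12)^2$ such that the amplitudes $a_j$ of $\Xi_x$ satisfy*
$$\int_{Q_\rho}\mathbb E|a_j-\chi(\lambda x_j+\theta_j)|^2dx\le C\varepsilon^c\rho^C\quad\text{for }j=1,2\text{ and all }\rho\ge1.$$

**Proof.** See appendix. □

## 4 Tilings as Gradient Constraints

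Fix a tile system with *labels* $b_1,b_2:\mathcal T\to\{0,1\}^n$, where $n\ge0$. The tile at site $k\in\mathbb Z^2$ will be stored on the cross
$$D_k=6k+\big[((-3,4)\times(0,1))\cup((0,1)\times(-3,4))\big].$$
Let $p(k)=k_1+k_2\bmod2$. Distinct crosses of the same parity have disjoint closures. The *center* of $D_k$ is $6k+(0,1)^2$. Its translate by $3e_j$, denoted by $O_k^j$, lies in $D_k\cap D_{k+e_j}$.

Below the clock we place blocks
$$B=(V^0,V^1,\omega_1\otimes e_1,\omega_2\otimes e_2)\in\mathbb Z^{(4+2n)\times2}.$$
Here $V^0,V^1$ are $2\times2$ integer matrices with entries bounded in absolute value by $8T$, and $\omega_1,\omega_2\in\{0,6\}^n$. For $y$ with noninteger coordinates, $B$ *obeys the rules at* $y$ if the following hold for all $k$ and $j$, with $p=p(k)$:

- (R1) if $y\in D_k$, then $V^p=\tau^pI$ for a tile $\tau^p$;
- (R2) if $y\in O^j_k$, then $(\tau^p,\tau^{1-p})\in\mathcal E_j$;
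- (R3) if $y$ is in the center of $D_k$, then $\omega_j=6b_j(\tau^p)$;
- (R4) if $y_j\notin6\mathbb Z+(0,1)$, then $\omega_j=0$.

Let $K_{\rm d}$ be the set of matrices $(\Gamma_{\rm d}(y),B)$ with $B$ obeying the rules at $y$. Let $K_{\rm c}$ be the closure of the corresponding set for $\Gamma_{\rm c}$. Then $K_{\rm d}\subset\mathbb Z^{(40+2n)\times2}$ is finite, and $K_{\rm c}\subset\mathbb R^{(10+2n)\times2}$ is compact and semialgebraic. Both can be computed from the tile system.

The rules depend only on $(\lfloor y_1\rfloor,\lfloor y_2\rfloor)$ modulo $12$. Thus a matrix in either set whose leading rows are $\Gamma(y)$ obeys the rules at $y$. We write $v^0,v^1,w^1,w^2$ for the components of a map that correspond to the four parts of $B$. In the next two lemmas, $K$ is either set.

**4.1 Lemma** (from tilings to maps) *Let $(c_k)$ be a tiling in which $b_j(c_k)$ depends only on $k_j$. There is a Lipschitz map $U$ on $\mathbb R^2$ with $\nabla U\in K$ a.e. such that*

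*(i) the leading components differ from $\bar\Gamma y$ by a periodic function, and $v^0,v^1$ are bounded;*

*(ii) $w^j$ depends only on $y_j$, with derivative $6b_j(c_k)$ on $6k_j+(0,1)$ and zero elsewhere.*

*If the tiling is doubly periodic, so are $v^0$, $v^1$, and $\nabla U$.*

**Proof.** Each row of a clock is $\ell_i$ times a periodic function of $\ell_i\cdot y$, and is therefore a gradient. This defines the leading components. Define $w^j$ by (ii).

Let $v^p$ be continuous and affine on each triangle. At an integer point $y\in\operatorname{cl}D_k$ with $p(k)=p$, set $v^p(y)=c_k(y-6k)$. At all other integer points set $v^p=0$. These values have entries bounded by $4T$, so $\nabla v^p$ has integer entries bounded by $8T$. On $D_k$ we have $\nabla v^{p(k)}=c_kI$. The rules and the periodicity statement follow. □

**4.2 Lemma** (from maps to tilings) *Let $U$ be Lipschitz with representation $\Xi$, and let $F_y$ be the event that $\Xi_y$ violates the rules at $y$. Suppose that, for every $k$ in some set of sites,*
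$$\int_{D_k}\big[G(\nabla U)+\mathbb P(F_y)\big]dy\le\eta\le1 .$$
*Then there are tiles $c_k$ such that*
$$\int_{D_k}\mathbb P\big(F_y\text{ or }V^{p(k)}\ne c_kI\big)dy\le C_0T^2\sqrt\eta,\tag{5}$$
*where $C_0$ is absolute. If $C_0T^2\sqrt\eta<1/2$, the array $(c_k)$ is admissible.*

**Proof.** Write $v=v^{p(k)}$, and take norms over $D_k$. Let $\tau$ be the random tile $\tau^{p(k)}$ outside $F_y$, let $\tau=1$ on $F_y$, and put $\bar\tau=\mathbb E\tau$. By (2),
$$\|\nabla v-\bar\tau I\|_2\le CT\sqrt\eta.$$
Taking the curl of each row gives $\|\nabla\bar\tau\|_{H^{-1}}\le CT\sqrt\eta$. On a bounded connected Lipschitz domain, Nečas' inequality [21] bounds the $L^2$-distance of a function from its mean by a constant times the $H^{-1}$-norm of its gradient. Thus $\|\bar\tau-t\|_2\le CT\sqrt\eta$ for a constant $t$.

By (1), the integrals of $\det\nabla v$ and $\mathbb E\tau^2$ differ by at most $CT^2\eta$. The integrals of $\det\nabla v$ and $\bar\tau^2$ differ by at most $CT^2\sqrt\eta$. Consequently,
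$$\int_{D_k}\mathbb E(\tau-t)^2=\int_{D_k}(\mathbb E\tau^2-\bar\tau^2)+\|\bar\tau-t\|_2^2\le CT^2\sqrt\eta .$$
Let $c_k$ be a tile nearest to $t$. Every other tile is at distance at least $1/2$ from $t$, which proves (5).

Finally, $O_k^j$ has area one.Under the last hypothesis, it contains a point at which the events in (5) for $k$ and for $k+e_j$ both fail with positive probability. Rule (R2) gives $(c_k,c_{k+e_j})\in\mathcal E_j$. □

## 5 Quasiconvex Integrands

We now turn inequalities for transitional maps into quasiconvex functions. The idea is to raise $G$ on the disordered side of the gap.

**5.1 Proposition** (construction of quasiconvex functions) *There is an absolute integer $c_0\ge2$ with the following property. Let $K$ be driven by a clock, $\varepsilon\in(0,\varepsilon_0]$, and $R\ge1$. Let $N$ be an affine function of $M$ with $N\le\Lambda(1+G)$, where $\Lambda>0$. Then*
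$$W:=\max\Big\{G,\ \frac{\varepsilon}{c_0\Lambda}\,N\,\mathbf 1_{\{g<\gamma\}}\Big\}$$
*is continuous, vanishes on $K$, and equals $G$ on $\{G>\varepsilon\}$. It is quasiconvex provided that*

*(H) $\int_SN(\nabla u)\le0$ for every $\varepsilon$-transitional $u$ and every closed square $S\ni0$ with side in $[R,2R]$.*

**Proof.** Put $\beta=\varepsilon/(c_0\Lambda)$. Where $G>\varepsilon$ we have $\beta N\le\varepsilon(1+G)/2\le G$. Together with Lemma 3.2, this proves the first assertions.

Let $u=\xi x+\varphi$, with $\varphi$ periodic and Lipschitz. Since $\int_\Omega W(\nabla u)\ge\int_\Omega G(\nabla u)\ge G(\xi)$, it remains to show that
$$\beta N(\xi)\le\int_\Omega W(\nabla u)\quad\text{when }g(\xi)<\gamma\text{ and }N(\xi)>0 .$$
In integrals and in descriptions of subsets of $\Omega$, we evaluate $G,N,W,g$ at $\nabla u$.

Let $J=\int_{\{G>\varepsilon\}}G$. Let $E\subset\Omega$ be the set where $G>\varepsilon$, or where the centered maximal function of $G$ over squares exceeds $2\varepsilon$. The weak-type maximal inequality for the periodic function $G\mathbf 1_{\{G>\varepsilon\}}$ gives $|E|\le CJ/\varepsilon$. For a suitable absolute $c_0$, it follows that
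$$\int_E(1+G)\le2|E|+J\le c_0J/\varepsilon .\tag{6}$$

Let $x\in\Omega\setminus E$ be a Lebesgue point of $\nabla u$ with $g(\nabla u(x))>\gamma$. The continuous function $r\mapsto g(\langle\nabla u\rangle_{x+Q_r})$ exceeds $\gamma$ for small $r$, and it equals $g(\xi)<\gamma$ at $r=1$. Hence $u(x+r\,\cdot)/r$ is $\varepsilon$-transitional for some $r$.

By (H), $N$ has nonpositive integral over the dyadic square that contains $x$ and has side in $[Rr,2Rr)$. This side is less than one, since otherwise the average would be $N(\xi)>0$. The maximal squares obtained in this way are disjoint, so their union $A$ satisfies $\int_AN\le0$.

Almost every point outside $A\cup E$ has $G\le\varepsilon$ and $g<\gamma$. Using (6), we conclude that
$$\beta N(\xi)=\beta\int_\Omega N\le\int_{\{G\le\varepsilon,\ g<\gamma\}}\beta\max\{N,0\}+\beta\Lambda\int_E(1+G)\le\int_{\{G\le\varepsilon\}}W+J=\int_\Omega W.\qquad□$$

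**5.2 Theorem** (undecidability of quasiconvexity) *No algorithm decides whether a continuous semialgebraic function $W:\mathbb R^{12\times2}\to[0,\infty)$ is quasiconvex. This remains true for functions that are rank-one convex and satisfy $|\xi|^2/2-L\le W(\xi)\le L(1+|\xi|^2)$ for some $L$.*

**Proof.** We reduce from Proposition 2.1(ii).

*Step 1: the tile system.* To the given Wang tiles add two new colors, red and blue, and three new tiles:

- a vertical wall, with red top and bottom and white sides;
- a horizontal wall, with blue sides and white top and bottom;
- a crossing, with red top and bottom and blue sides.

Take $n=1$. Let $b_1$ indicate red edges and $b_2$ blue edges. Forbid horizontal neighbors that both have $b_1=1$, and vertical neighbors that both have $b_2=1$.

In an admissible rectangular array, walls fill entire columns and rows. Two consecutive vertical walls and two consecutive horizontal walls enclose a nonempty rectangle of original tiles with white boundary. This gives two cases.

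(a) If a white rectangle exists, repeating it between walls yields a doubly periodic tiling in which both labels have positive density.

(b) If none exists, an admissible rectangular array with sides at most $q$ has at most $q$ crossings.

Let $K=K_{\rm c}\subset\mathbb R^{12\times2}$, and let $\Delta(\xi)$ be the determinant of the last two rows. On $K$ we have $\Delta=\omega_1\omega_2\in\{0,36\}$. Hence $\Delta\le36(1+G)$ everywhere.

*Step 2: an estimate in case (b).* We claim that there are absolute integers $C_1,k_0$ such that, for every $R\ge1$, hypothesis (H) holds with
$$N_R=\Delta-C_1/R,\qquad\varepsilon_R=(C_1TR)^{-k_0}\le\varepsilon_0.$$

Let $u$ be $\varepsilon$-transitional with $\varepsilon\le c$, and take $\lambda,\theta$ from Proposition 3.5. Pass to $U(y)=\lambda u((y-\theta)/\lambda)$, carrying the representation along.

Suppose that $y_1,y_2$ are at distance at least $h$ from $\mathbb Z$, and that $|a_j-\chi(y_j)|<h/4$ for $j=1,2$. Then the clock position of $\Xi_y$ lies in the same open unit square as $y$, modulo $12$, so $\Xi_y$ obeys the rules at $y$. The other points of $Q_\rho$ have area at most $Ch\rho^2$. Chebyshev's inequality, with $h$ a small power of $\varepsilon$, now gives
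$$\int_{Q_\rho}\big[G(\nabla U)+\mathbb P(F_y)\big]dy\le C\varepsilon^c\rho^C\qquad(\rho\ge1).$$

A square in (H) becomes a square $S'$ of side $s\in[R,CR]$. The sites whose centers meet $S'$ form a rectangle with sides at most $q\le3s$. Their crosses and $S'$ lie in $Q_{CR}$. Let $\eta=C\varepsilon^cR^C$ be the above bound for this square. If $C_1,k_0$ are large and $\varepsilon=\varepsilon_R$, then $\eta\le1/R$ and $C_0T^2\sqrt\eta\le1/(4R)$.

Lemma 4.2 gives an admissible array, which has at most $q$ crossings. Under the rules, $\omega_1\omega_2$ vanishes except on the center of a crossing. By (1) and (5),
$$\int_{S'}\Delta(\nabla U)\le37\eta+36\big(q+q^2C_0T^2\sqrt\eta\big)\le Cs^2/R .$$
The last constant does not depend on $C_1$ or $k_0$. Taking $C_1$ at least that large proves the claim.

*Step 3: the integrand.* In both cases, define
$$\psi(t)=\sup_{R\ge1}\frac{\varepsilon_R}{36c_0}\Big(t-\frac{C_1}R\Big),\qquad W=\max\big\{G,\ \psi(\Delta)\mathbf 1_{\{g<1/2\}}\big\}.$$
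The function $\psi$ is finite and convex, and $\psi(t)>0$ for $t>0$. The integers $c_0,C_1,k_0$ do not depend on the tiles. By Carathéodory's theorem and quantifier elimination [26], a semialgebraic description of $W$ can therefore be computed from the tiles.

Now $W$ is the supremum over $R$ of the functions that Proposition 5.1 associates with $N_R$, $\varepsilon_R$, and $\Lambda=36$. Thus $W=0$ on $K$ and $W=G$ on $\{G>\varepsilon_0\}$, which gives the growth bounds. Near every point, $W$ agrees with one of the polyconvex functions $G$ and $\max\{G,\psi(\Delta)\}$. Hence it is continuous and rank-one convex.

In case (b), $W$ is a supremum of quasiconvex functions and is quasiconvex. In case (a), Lemma 4.1 gives a periodic gradient with values in $K$, whose mean $\xi$ has $g(\xi)=0$ and $\Delta(\xi)>0$. Then $W(\xi)>0$, while $W$ vanishes on this gradient, so $W$ is not quasiconvex. An algorithm for quasiconvexity would thus contradict Proposition 2.1(ii). □

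For these integrands, quasiconvexity is equivalent to lower semicontinuity of $\int_\Omega W(\nabla u)$ on $X=L^2$, with the value $\infty$ outside $H^1$. Membership in $\text{lsc-fcns}(X)$ is therefore undecidable for this class of problems.

## 6 Constraints and Solution Estimates

We now take $K=K_{\rm d}$ and consider the affine injection
$$\zeta(z):=(\bar\Gamma_{\rm d},\,0,\,0,\,z\otimes e_1,\,z\otimes e_2)\in\mathbb R^{(40+2n)\times2},\qquad z\in\mathbb R^n .$$

A tiling has *density $z$ with discrepancy $\kappa$* if the following holds for $j=1,2$: the label $b_j(c_k)$ depends only on $k_j$, and its sum over any $q$ consecutive values of $k_j$ is within $\kappa$ of $qz$ in each coordinate.

A tile system *realizes* a compact set $Z\subset[0,1]^n$ if, for some fixed $\kappa$, every tiling has a density in $Z$ and every point of $Z$ occurs. For $n=0$, a system realizes the one-point space $\mathbb R^0$ if it has a tiling, and the empty set otherwise.

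**6.1 Proposition** (sections of the hull) *If the tile system realizes $Z$, then $\{z\in\mathbb R^n:\zeta(z)\in K^{qc}\}=Z$.*

**Proof.** If $z\in Z$, Lemma 4.1 gives $U$ with $\nabla U\in K$ and $U-\zeta(z)y$ bounded. Then $U(\nu x)/\nu\to\zeta(z)x$ uniformly. Lower semicontinuity of quasiconvex integrals shows that $\zeta(z)\in K^{qc}$.

Let $z^*\notin Z$. Choose $0<\beta<\operatorname{dist}^2(z^*,Z)$, with any $\beta>0$ if $Z$ is empty. Let $\xi^j_i$ be the row of $\xi$ that corresponds to $w^j_i$, and set
$$N(\xi)=\beta-\sum_{i=1}^n\det\big(\xi^1_i-z_i^*e_1,\ \xi^2_i-z_i^*e_2\big).$$
This is an affine function of $M$, and $N(\zeta(z^*))=\beta$.

Let $u$ be $0$-transitional. By Proposition 3.4 and Lemma 4.2 with $\eta=0$, it encodes a tiling in the variable $y=\lambda x+\theta$. This tiling has a density $z\in Z$. Since $\nabla u\in\operatorname{conv}K$, the component $w^j$ depends only on $x_j$. By (R3) and (R4), its derivative is as in Lemma 4.1(ii).

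Because $|\lambda|\ge1$, the average of this derivative over any interval of length at least $R$ is within $C(\kappa+1)/R$ of $z$ in each coordinate. For a square $S$,
$$\langle N(\nabla u)\rangle_S=\beta-\big(\langle\partial_1w^1\rangle_S-z^*\big)\cdot\big(\langle\partial_2w^2\rangle_S-z^*\big).$$
We can therefore fix $R\ge1$ so that this is negative for all $0$-transitional $u$ and all squares of side at least $R$. If $Z$ is empty, there are no such $u$.

We claim that (H) holds for this $R$ and some $\varepsilon\in(0,\varepsilon_0]$. Otherwise there are $\varepsilon^\nu$-transitional maps $u^\nu$, with $\varepsilon^\nu\to0$, and squares $S^\nu$ that violate it. After subtracting constants and passing to a subsequence, $u^\nu\to u$ weakly in $H^1_{\rm loc}$ and $S^\nu\to S$.

The function $M(\nabla u^\nu)$ differs from a function with values in the compact convex set $\operatorname{conv}M(K)$ by a term that vanishes in $L^1_{\rm loc}$. It also converges to $M(\nabla u)$ in distributions. It follows that $M(\nabla u)\in\operatorname{conv}M(K)$ a.e. and $\int_SN(\nabla u)\ge0$. In particular, $u$ is Lipschitz and $G(\nabla u)=0$. The condition $g(\langle\nabla u^\nu\rangle_{Q_1})=\gamma$ passes to the limit as well. So $u$ is $0$-transitional, contradicting the choice of $R$.

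Proposition 5.1 now gives a quasiconvex function that vanishes on $K$. It is positive at $\zeta(z^*)$, since $g(\zeta(z^*))=1/6<\gamma$. □

**6.2 Theorem** (universality of finite gradient constraints) *For every $n\ge1$ and every effectively closed $Z\subset[0,1]^n$, there is a finite set $K\subset\mathbb Z^{(40+2n)\times2}$ such that*
$$Z=\{z\in\mathbb R^n:\zeta(z)\in K^{qc}\}.$$

**Proof.** For a finite word over $\{0,1\}^n$, consider the $z\in[0,1]^n$ such that every subword of length $q$ has sum within $1$ of $qz$ in each coordinate. These $z$ form a closed rational box, possibly empty. Forbid the word if its box misses $Z$. By compactness, the forbidden words are enumerable.

Let $Y$ be the set of sequences that avoid them. Again by compactness, $y\in Y$ if and only if one $z\in Z$ satisfies all these inequalities for $y$. Every $z\in Z$ occurs, through $y_k=\lfloor(k+1)z\rfloor-\lfloor kz\rfloor$.

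Take the tile system of Proposition 2.1(iii) for $Y$, and add two layers. The first carries letters $y'_{k_2}\in\{0,1\}^n$, constant along rows. The second carries counters $t_k\in\{-2,\dots,2\}^n$, subject to
$$t_{k+(1,1)}=t_k+y_{k_1}-y'_{k_2}.$$
Every $y\in Y$ extends to these layers: take $y'=y$, and start the counter at zero at one site of each diagonal. Conversely, the counters force every sum of $q$ consecutive terms of $y'$ to be within $5$ of $qz$.

After recoding, we have a tile system that realizes $Z$, with labels $y$ and $y'$. Proposition 6.1 completes the proof. □

With $Z$ the Cantor set, we see that the quasiconvex hull of a finite set need not be semialgebraic. We may also apply the theorem to an epi-graph. If $\phi:[0,1]^{n-1}\to[0,1]\cup\{\infty\}$ and $\operatorname{epi}\phi\cap[0,1]^n$ is effectively closed, then for a suitable finite $K$,
$$\phi(x)=\inf\{t:\zeta(x,t)\in K^{qc}\}.$$
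Every such lsc function is thus exactly the value function of a relaxed problem specified by finitely many integers.

**6.3 Theorem** (undecidability for constraints) *Let $\zeta_0=(\bar\Gamma_{\rm d},0,0)\in\mathbb Q^{40\times2}$.*

*(i) No algorithm decides, given a finite $K\subset\mathbb Z^{40\times2}$, whether $\zeta_0\in K^{qc}$.*

*(ii) No algorithm decides, given a compact $P\subset\mathbb R^{40\times2}$ defined by finitely many quadratic inequalities with integer coefficients, whether the set of Lipschitz maps on $\Omega$ with $\nabla u\in P$ a.e. is closed under uniform convergence.*

**Proof.** Item (i) follows from Proposition 6.1 with $n=0$ and Proposition 2.1(i).

For (ii), take $P=\{G=0,\ g=1\}$, which contains $K$. The condition $G=0$ says that $M(\xi)$ lies in a rational polytope. Given this, $g=1$ says that $\xi_{(1,a),1}\,\xi_{(1,a'),1}\le0$ for all distinct nonadjacent $a,a'$. So $P$ has the required form.

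If there is a tiling, the feasible maps $U(\nu x)/\nu$ converge to $\zeta_0x$, which is infeasible. If there is none, the proof of Proposition 6.1, where now $N\equiv\beta$, gives a nonnegative quasiconvex function with zero set $P$. Lower semicontinuity of its integral shows that the feasible set is closed. □

We end with approximation. For a finite $K\subset\mathbb Z^{42\times2}$, let $L$ be an integer such that $|\xi|\le L-1$ on $K\cup\zeta([0,1])$. Let $X$ consist of the Lipschitz maps $u:\operatorname{cl}\Omega\to\mathbb R^{42}$ such that $|\nabla u|\le L$ a.e. and
$$u=\zeta(z)x\ \text{ on }\partial\Omega\quad\text{for some }z=z(u)\in[0,1].$$
Under the uniform metric, $X$ is compact and $z(\cdot)$ is Lipschitz with modulus one.

The near-feasible sets and their limit are
$$S_\delta=\operatorname{cl}\Big\{u\in X:\int_\Omega\operatorname{dist}(\nabla u,K)<\delta\Big\}\quad(\delta>0),\qquad S_0=\bigcap_{\delta>0}S_\delta .$$
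For $\delta\ge0$, put $f_\delta=z(\cdot)+\iota_{S_\delta}$. The relaxed problem $f_0$ asks for the smallest boundary parameter that can be accommodated with vanishing constraint violation.

**6.4 Theorem** (absence of computable error estimates) *There is a finite $K\subset\mathbb Z^{42\times2}$ with the following properties. In (ii) and (iii), $\varepsilon^\nu\to0$ is any computable sequence of rational numbers.*

*(i) $f_0\in\text{lsc-fcns}(X)$ and $d\!l(f_{1/\nu},f_0)\to0$, but $\inf f_0$ is not computable.*

*(ii) Let $f^\nu\in\text{lsc-fcns}(X)$ be any sequence for which $\{(\nu,r)\in\mathbb N\times\mathbb Q:\inf f^\nu<r\}$ is enumerable. Then $d\!l(f^\nu,f_0)>\varepsilon^\nu$ for infinitely many $\nu$.*

*(iii) For infinitely many $\nu$, we have $\sup_{u\in S_{1/\nu}}\operatorname{dist}(u,S_0)\ge d\!l(f_{1/\nu},f_0)>\varepsilon^\nu$.*

**Proof.** Following Specker [24], let $h=\sum_{i\in A}4^{-i}$, where $A\subset\{1,2,\dots\}$ is enumerable but undecidable. Then $h\in(0,1)$ is the limit of a computable increasing sequence, but it is not computable. Apply Theorem 6.2 to the effectively closed set $Z=[h,1]$.

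Let $u\in S_0$. It is a limit of $u^\nu\in X$ with $\int_\Omega\operatorname{dist}(\nabla u^\nu,K)\to0$. For quasiconvex $W$,
$$W(\zeta(z(u)))\le\limsup\int_\Omega W(\nabla u^\nu)\le\max_KW.$$
Hence $z(u)\in Z$.

Conversely, let $z\in Z$ and take $U$ as in the proof of Proposition 6.1. For large $\nu$, the maps
$$\zeta(z)x+\min\{1,\sqrt\nu\operatorname{dist}(x,\partial\Omega)\}\big(U(\nu x)/\nu-\zeta(z)x\big)$$
lie in $X$. They converge to $\zeta(z)x$ with vanishing constraint violation. Thus $z(S_0)=Z$ and $\inf f_0=h$.

The Hausdorff distance between the epi-graphs of $f_\delta$ and $f_0$ is at most $\sup_{S_\delta}\operatorname{dist}(\cdot,S_0)$, and hence so is $d\!l(f_\delta,f_0)$. This quantity vanishes with $\delta$, by compactness. We have proved (i) and the first inequality in (iii).

Suppose that (ii) fails. Then $f^\nu$ epi-converges to $f_0$ on a compact space, so $\inf f^\nu\to h$. By Proposition 2.2, there are integers $b,\nu_0$ with $h\le\inf f^\nu+b\varepsilon^\nu$ for $\nu\ge\nu_0$. The rationals $r+b\varepsilon^\nu$, with $\nu\ge\nu_0$ and $\inf f^\nu<r$, then form an enumerable set with infimum $h$. Together with the approximations from below, this makes $h$ computable, a contradiction.

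It remains to check that $f_{1/\nu}$ satisfies the hypothesis of (ii). We have $\inf f_{1/\nu}<r$ exactly when some $u\in X$ satisfies
$$z(u)<r\quad\text{and}\quad\int_\Omega\operatorname{dist}(\nabla u,K)<1/\nu .$$
Write $u=\zeta(z)x+\varphi$. Multiplying $\varphi$ by a factor slightly below one makes the gradient bound strict. We can then shrink the support of $\varphi$, mollify, and interpolate on a fine uniform triangulation, with arbitrarily small change in $W^{1,1}$. Finally, we make $z$ and the nodal values of $\varphi$ rational. Such maps can be listed, and the two strict inequalities can be confirmed in finite time when they hold. □

The constraint in this problem therefore has no Hölder, logarithmic, or other computable error bound. Item (ii) covers every scheme whose optimal values can be computed, including any algorithm that outputs rational epi-splines together with the values they take. Rational epi-splines arbitrarily close to $f_0$ exist by [22, Proposition 5.7 and Theorem 5.8]. They cannot be computed with a guaranteed error that tends to zero.

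## Appendix

Any two of the forms $\ell_i\cdot x$ serve as coordinates on the plane, and the third is minus their sum. The arguments below use this symmetry.

**Proof of Proposition 3.4.** As in Lemma 3.2, for a.e. $x$ the state of $\Xi_x$ has pairwise independent coordinates. If $\mu_i$ is the law of $\alpha_i$, then row $(i,a)$ of $\nabla u$ is $\mu_i(a)\ell_i$. Hence $\mu_i$ depends only on $\ell_i\cdot x$. With $x=(s,t)$, the three laws are $\mu_1(s)$, $\mu_2(t)$, and $\mu_3(-s-t)$.

By Lemma 3.1, being ordered is a property of $s$ alone and also of $t$ alone. So it holds almost everywhere or almost nowhere. In the second case, convexity gives $g(\langle\nabla u\rangle_{Q_1})\le g_0<\gamma$. Thus the triple is ordered a.e.

*Lifting.* Since $\mu_i(s)$ is carried by two adjacent residues, it has a mean $\bar\alpha_i(s)\in\mathbb R/12\mathbb Z$. As in the proof of Lemma 3.1,
$$\bar\alpha_1(s)+\bar\alpha_2(t)+\bar\alpha_3(-s-t)\in[0,1]+12\mathbb Z\quad\text{a.e.}\tag{7}$$
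The function
$$s\mapsto\int_0^1\chi\big(\tfrac12-\bar\alpha_2(t)-\bar\alpha_3(-s-t)\big)dt$$
is continuous. For a.e. $s$, its value lies in the convex hull of the arc $\chi(\bar\alpha_1(s)+[-\frac12,\frac12])$. Its modulus is therefore at least $\cos(\pi/12)$ everywhere, and it is a positive multiple of $\chi(h_1(s))$ for a continuous $h_1:\mathbb R\to\mathbb R$. Choose the real representative of $\bar\alpha_1$ with $|\bar\alpha_1-h_1|\le1/2$ a.e. Define $h_2,h_3$ and the real representatives of $\bar\alpha_2,\bar\alpha_3$ in the same way.

The continuous function $h_1(s)+h_2(t)+h_3(-s-t)$ takes values in $[-\frac32,\frac52]+12\mathbb Z$. After adding a multiple of $12$ to $h_3$ and $\bar\alpha_3$, we may assume by connectedness that its values lie in $[-\frac32,\frac52]$. The sum in (7) then lies in $[0,1]$.

Lift $\mu_i(s)$ to the law on two consecutive integers with mean $\bar\alpha_i(s)$. The lifted random sum lies in a single pair $\{12k,12k+1\}$, and its mean forces $k=0$. By (3), for a.e. $(s,t)$,
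$$a+\bar\alpha_2(t)+\bar\alpha_3(-s-t)\in[0,1]\quad\text{for all }a\in\operatorname{supp}\mu_1(s).\tag{8}$$

*Averaging.* We use an argument of the type known from Hyers' stability theorem for additive functions [15]. Let
$$H_r(s)=\frac1r\int_0^r\big[\bar\alpha_2(t)+\bar\alpha_3(-s-t)\big]dt .$$
Then $|H_r(s)+h_1(s)|\le4$ for all $s$ and all $r>0$. Also $|\bar\alpha_3(-r-t)+h_2(r)+h_1(t)|\le3$ for a.e. $t$. For fixed $s$ and $r\to\infty$, this gives
$$H_r(s)-H_r(0)=\frac1r\int_0^s\big[\bar\alpha_3(-r-t)-\bar\alpha_3(-t)\big]dt=-s\,\frac{h_2(r)}r+O(1/r).$$
The choices $s=0,1$ show that $H_r(0)$ and $h_2(r)/r$ remain bounded. Along a sequence, $1-H_r$ therefore converges pointwise to an affine function. By (8) and symmetry, there are $\lambda_i,\theta_i$ such that, for a.e. $s$,
$$a\le\lambda_is+\theta_i\le a+1\quad\text{for all }a\in\operatorname{supp}\mu_i(s).\tag{9}$$
Since the sum of the three means is bounded, $\lambda_1=\lambda_2=\lambda_3=:\lambda$.

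If $|\lambda|<1$, then (9) places all the supports of $\mu_1(s)$, $|s|<1/2$, in one interval of length less than two. This would give $g(\langle\nabla u\rangle_{Q_1})=1$. Hence $|\lambda|\ge1$, and $\mu_i(s)$ is the point mass at $\lfloor\lambda s+\theta_i\rfloor$ for a.e. $s$.

Put $y=\lambda x+(\theta_1,\theta_2)$ and $\Theta=\theta_1+\theta_2+\theta_3$. For a.e. $y\in(0,1)^2$, the lifted sum is $\lfloor\Theta-y_1-y_2\rfloor$ and belongs to $\{0,1\}$. This forces $\Theta=2$, which completes the proof. □

**Proof of Proposition 3.5.** Call a quantity that depends on $\rho\ge1$ *small* if it is at most $C\varepsilon^c\rho^C$ for absolute $C,c$. Write $F\sim F'$ if $|\int\phi(F-F')|$ is small, uniformly over functions $\phi$ with Lipschitz modulus one and support in $Q_\rho$. We use the same notation on the line.

Let $u_1,u_2,u_3$ be the leading complex components of $u$, and let $A_j=\mathbb Ea_j$, so that $|A_j|\le1$. By (2), $\nabla u_j-A_j\ell_j$ is small in $L^2(Q_\rho)$. Since $a_ia_j=\bar a_k$ for every permutation $(i,j,k)$, estimate (1) gives
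$$\det(\nabla u_i,\nabla u_j)\sim\det(\ell_i,\ell_j)\,\overline{A_k}.\tag{10}$$

*Profiles.* Set $p_1(s)=\int_0^1A_1(s,t)dt$. Let $P_1$ be its primitive with $P_1(0)=\int_0^1u_1(0,t)dt$. Integrating the small functions $\partial_2u_1$ and $\partial_1u_1-A_1$ shows that $u_1-P_1(x_1)$ is small in $L^2(Q_\rho)$. By symmetry, each $u_j$ is within a small $L^2$-distance of some $P_j(\ell_j\cdot x)$, where $p_j=P_j'$ satisfies $|p_j|\le1$.

Integration by parts gives $A_j\sim p_j(\ell_j\cdot x)$. It also gives
$$\Big|\int\phi\det(\nabla f,\nabla f')\Big|\le\|\nabla\phi\|_\infty\|f\|_2\|\nabla f'\|_2,$$
with norms over $\operatorname{supp}\phi$. We may thus replace $u_i$ and $u_j$ in (10) by their profiles, one at a time. The result is
$$p_i(s)p_j(t)\sim\overline{p_k(-s-t)}.\tag{11}$$

*Smoothing.* Fix a smooth $\sigma:\mathbb R\to[0,1]$ with support in $(-\frac12,\frac12)$ and $\int\sigma\ge0.9$. Since $|\int_{Q_1}\partial_1u_1|=1/2$, we have $|\int\sigma(s)\sigma(t)A_1|\ge0.31-2\varepsilon$. For $\varepsilon\le c$, the number $\beta=\int\sigma p_1$ therefore satisfies $|\beta|\ge1/4$.

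Test (11), with $i=1$, against $\sigma(s)\phi(t)$. For $\{j,k\}=\{2,3\}$, we find that
$$p_j\sim q_j,\qquad q_j(t):=\beta^{-1}\int\sigma(s)\overline{p_k(-s-t)}\,ds .$$
The functions $q_2,q_3$ are bounded in $C^2$ by an absolute constant.

If $p\sim q$ and $|f|\le C$, then $f(s)p(t)\sim f(s)q(t)$, as one sees by integrating first in $t$. We may consequently substitute $q_2,q_3$ in (11) to get $\overline{p_1(s)}\sim q_2(t)q_3(-s-t)$. Testing against $\phi(s)\sigma(t)$ shows that $p_1\sim q_1$, for a function $q_1$ that is also bounded in $C^2$. Hence
$$F_k(s,t):=q_i(s)q_j(t)-\overline{q_k(-s-t)}\sim0 .$$

The functions $F_k$ are bounded in $C^2$. Test them against a mollifier of radius $h\le1$ and against its first derivatives. This gives
$$|F_k|+|\nabla F_k|\le Ch+Ch^{-4}\varepsilon^c\rho^C\quad\text{on }Q_\rho.$$
With $h=\varepsilon^{c/5}$, both $F_k$ and $\nabla F_k$ are uniformly small on $Q_\rho$.

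*Identification.* We may restrict attention to those $\rho$ for which this last bound is below any chosen absolute constant. For the other $\rho$, the asserted estimate is trivial. Since $\varepsilon\le c$, the value $\rho=1$ is among those retained.

We have $|\int\sigma q_1|\ge1/5$, so $|q_1|\ge1/5$ somewhere in $(-\frac12,\frac12)$. By (4) and connectedness, $|q_1(s)|-1$ and $|q_2(t)|-1$ are small on $Q_\rho$. Moreover,
$$(\partial_s-\partial_t)F_3=q_1'(s)q_2(t)-q_1(s)q_2'(t),$$
so $q_1'(s)/q_1(s)-q_2'(t)/q_2(t)$ is small.

Let $\lambda=(6/\pi)\operatorname{Im}(q_1'(0)/q_1(0))$, which satisfies $|\lambda|\le C$. Choose $\theta_j\in[0,12)$ with $\chi(\theta_j)=q_j(0)/|q_j(0)|$. Integrating the derivatives of the arguments of $q_1,q_2$ shows that $q_j(s)-\chi(\lambda s+\theta_j)$ is small for $|s|\le\rho/2$. Thus
$$A_j\sim\chi_j:=\chi(\lambda x_j+\theta_j),\qquad j=1,2 .$$

Let $\phi\ge0$ be a Lipschitz cutoff that equals one on $Q_\rho$ and is supported in $Q_{\rho+2}$. Since $|a_j|=1$,
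$$\int\phi\,\mathbb E|a_j-\chi_j|^2=2\operatorname{Re}\int\phi\,\overline{\chi_j}\,(\chi_j-A_j).$$
The right-hand side is small, which is the asserted estimate.

Finally, $|\lambda|<1$ would give $|\int_{Q_1}\chi_1|\ge\cos(\pi/12)$. For $\varepsilon\le c$, this contradicts $|\int_{Q_1}\partial_1u_1|=1/2$. □
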